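# How Smooth Can an Honest Prior Be? A Sharp Threshold for Epistemic Uncertainty in Conformal Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian models are added to conformal scores so that prediction sets remain reliable where data are scarce. We determine how smooth a prior can be and still achieve this. Call a prior on functions of $d$ features *$\beta$-honest* if its predictive coverage survives small $\beta$-Hölder errors in the prior, uniformly over designs, test points and noise levels. We prove that the supremum of the smoothness of $\beta$-honest priors, Gaussian or not, is exactly

$$\nu^*(\beta,d)=\min\Big\{\beta,\ \max\Big\{1,\ \beta-\frac{d-1}{2}\Big\}\Big\}.$$

For $d\ge2$ and $\beta>1$, a prior whose draws are smoother than this can have coverage tending to zero next to the data, and conformal calibration does not repair the failure. Explicit multiscale priors attain the supremum or approach it. They give finite-sample coverage at every point, for every design and every function in a Hölder ball, together with distribution-free marginal coverage. Among Gaussian priors, $\nu^*$ is also the best order of local accuracy compatible with honesty.

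## 1 Introduction

Prediction sets are most useful at inputs unlike those seen in training. Conformal prediction guarantees coverage on average over inputs (Vovk et al., 2005; Lei et al., 2018). Regions with little data contribute almost nothing to that average, so coverage there must come from a model of *epistemic* uncertainty.

Cabezas et al. (2025) proposed a general way to supply such a model. Their method, EPICSCORE, places a prior on the conditional law of a nonconformity score and replaces the score by its posterior predictive distribution function. They prove marginal coverage for every prior. They also prove asymptotic conditional coverage when the predictive distribution converges uniformly to the truth, that is, once epistemic uncertainty has disappeared. This leaves the question that motivates the method: which priors give coverage where epistemic uncertainty remains?

A redundant feature shows why the question is delicate. Suppose that in the observed data the last feature is a smooth function of the others, $x_d=\varphi(x_1,\dots,x_{d-1})$. The functions $f$ and $f+\delta(x_d-\varphi)$ generate identical data, so the slope across this surface cannot be learned. One expects the posterior to stay uncertain about it. We show that, for suitable random surfaces, every sufficiently smooth prior becomes certain. The prior regards the fine oscillations of $f$ as unrelated to those of $\varphi$, and it attributes any correlation between them to the slope.

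### 1.1 Novelty

We identify the exact threshold $\nu^*(\beta,d)$ at which honesty is lost.

| Smoothness of the error | Supremum of honest smoothness |
|---|---|
| $\beta\le 1$ | $\beta$ |
| $1\le\beta\le (d+1)/2$ | $1$ |
| $\beta\ge (d+1)/2$ | $\beta-(d-1)/2$ |

The impossibility half applies to all priors, including hierarchical ones. It uses no Gaussianity, stationarity or independence in the prior. The constructive half bounds the bias by a constant times the posterior standard deviation, with no condition on the design.

Thus honesty costs no smoothness up to the Lipschitz class, in any dimension. Beyond that class it costs up to $(d-1)/2$ derivatives. The usual advice to undersmooth slightly does not suffice in sparse regions.

### 1.2 Relation to Other Work

Informative distribution-free conditional coverage is impossible (Lei and Wasserman, 2014; Barber et al., 2021), so some restriction on the truth is needed. Recent bounds on conditional miscoverage depend on how accurately the conditional law or quantile of the score is estimated (Laplante, 2026; Min et al., 2026). We study points at which it cannot be estimated.

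Nonparametric credible sets can fail to cover (Cox, 1993; Freedman, 1999). Undersmoothing restores coverage in sequence models (Knapik et al., 2011) and in regression with regular designs (Sniekers and van der Vaart, 2015; Yoo and Ghosal, 2016; Yang et al., 2017). Wang (2021) found a conflict between reliability and optimality for Gaussian processes with an estimated scale. These works are the closest in aim. They treat particular priors and observations spread over the domain.

For arbitrary designs, the standard guarantee requires the truth to lie in the reproducing kernel Hilbert space (RKHS) of a Gaussian prior (Kanagawa et al., 2018). For Matérn priors this covers a $\beta$-Hölder ball when $\nu<\beta-d/2$. When $\beta<d/2$, no RKHS with a bounded kernel contains that ball (Schölpple and Steinwart, 2023). Outside the RKHS, available bounds contain an approximation error multiplied by an amplification factor (Bogunovic and Krause, 2021; Maran and Szepesvári, 2026). Theorem 3 has no such term.

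Robins and Ritov (1997) showed, in a missing-data problem, that procedures which ignore the design can lack frequentist validity. Owhadi et al. (2015) proved that posteriors are brittle under small changes of the model. Izmailov et al. (2021) traced failures of Bayesian neural networks under shift to linear dependencies among features. Our negative result is in the same spirit, and its last step follows Doob's (1949) consistency argument.

Multiscale Gaussian models on trees are classical (Chou et al., 1994). So is the positivity of their prediction weights in the piecewise constant case (Dellacherie et al., 2014). To our knowledge, the design-free bias bound and the threshold are new.

## 2 Methodology

### 2.1 Review of EPICSCORE

Let $\mathcal X=[0,1)^d$, with the maximum norm $|\cdot|$. Fix a nonconformity score $s(x,y)$. We use the likelihood of the Gaussian process version of EPICSCORE, in which the scores $S_i=s(x_i,Y_i)$ satisfy

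$$S_i=f(x_i)+\tau\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,1).\tag{1}$$

The noise level $\tau>0$ is known. A *design* is any finite list $x_1,\dots,x_n\in\mathcal X$, with repetitions allowed. A *prior* $\Pi$ is the law of a jointly measurable random function $f_0$ on $\mathcal X$. It does not depend on the design or on $\tau$.

Given $D=(x_i,S_i)_{i\le n}$, let $F(\cdot\mid x,D)$ be the posterior predictive distribution function of a new score $S$ at $x$. EPICSCORE evaluates $F(s(x,y)\mid x,D)$ on $n_2$ further calibration points. It takes the $\lceil(1-\alpha)(n_2+1)\rceil$-th smallest value $\hat t$ and returns

$$R(x)=\{y:F(s(x,y)\mid x,D)\le\hat t\}.$$

We assume $n_2\ge1/\alpha$ throughout.

### 2.2 Our Approach: Honest Priors

For $\beta>0$ and $k=\lceil\beta\rceil-1$, the Hölder norm $\|g\|_\beta$ is the largest supremum norm of a derivative of order at most $k$, plus the largest $(\beta-k)$-Hölder constant of a derivative of order $k$. For a given design, test point and noise level, write

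$$\operatorname{cov}_t(f)=\mathbb P_f\big(F(S\mid x,D)\le t\big),\qquad C_t(g)=\int\operatorname{cov}_t(f_0+g)\,\Pi(df_0).$$

If the prior is exactly right, then $C_t(0)=t$. We ask that this survive a small smooth error.

**Definition 1.** A prior is *$\beta$-honest* if $\sup|C_t(g)-t|\to0$ as $\delta\to0$. The supremum is over $\|g\|_\beta\le\delta$, $t\in(0,1)$, $\tau>0$, all designs and all $x\in\mathcal X$.

For centered Gaussian priors this is equivalent to a purely frequentist requirement: for some $t$, the coverage $\operatorname{cov}_t(f)$ is bounded away from zero over the unit Hölder ball, uniformly in the design, $x$ and $\tau$ (Lemma 1).

Our notion of smoothness allows jumps, so that it includes tree models.

**Definition 2.** A function $f$ is *$\nu$-smooth* if, for almost every $z$, there is a polynomial $P_z$ of degree less than $\nu$ such that

$$|f(y)-P_z(y)|\le M(z)\,|y-z|^\nu\qquad\text{for all }y\in\mathcal X.$$

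The coefficients of $P_z$ must be bounded uniformly in $z$, and $\int M^q<\infty$ must hold for all $0<q<1/\nu$. The *smoothness of a prior* is the supremum of the $\nu$ for which its draws are $\nu$-smooth with positive probability. For random functions, $P_z$ and $M(z)$ are taken to be jointly measurable.

To measure width, fix an integer $b\ge2$. A *cube of level $j$* is a cell $Q$ of the partition of $\mathcal X$ into half-open cubes of side $\ell_Q=b^{-j}$. Let $n_Q$ count the design points in $Q$, and let $|P|_Q^2$ be the Lebesgue average of $P^2$ over $Q$. Define

$$\kappa_Q=\min_{P\ne0,\ \deg P<\nu}\ \frac{n_Q^{-1}\sum_{x_i\in Q}P(x_i)^2}{|P|_Q^2}\ \le 1 .$$

**Definition 3.** A centered Gaussian prior has *accuracy order $\nu$* if there are $b$ and $C$ such that the posterior variance of $f(x)$ satisfies

$$\sigma^2(x)\le \frac{C}{\kappa_Q}\Big(\ell_Q^{2\nu}+\frac{\tau^2}{n_Q}\Big)\tag{2}$$

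for every design, $\tau$ and $x$, and every cube $Q\ni x$ with $n_Q\ge1$ and $\kappa_Q>0$.

This is the error bound of local polynomial regression for a $\nu$-Hölder function. If the features have a density bounded above and below near $x$, it gives $\sigma(x)=O_P(n^{-\nu/(2\nu+d)})$. The minimax rate over a $\beta$-Hölder ball corresponds to $\nu=\beta$ (Stone, 1980).

Our honest priors are the *tree priors*

$$f_0=\sum_Q\ell_Q^{\nu}\,\zeta_Q\,\mathbf 1_Q.\tag{3}$$

The sum runs over the cubes of all levels $j\ge0$. The $\zeta_Q$ are independent, and $\zeta_Q$ is a standard Gaussian element of the polynomials of degree at most $k=\lceil\beta\rceil-1$, with norm $|\cdot|_Q$.

> **Algorithm 1.** *Input:* a level $\alpha\le1/2$, a Hölder radius $L$, an amplitude $\Lambda>0$, and a tree prior with its constant $K$ from Theorem 3.
>
> **Step I.** Compute $F(\cdot\mid x,D)$ under the prior (3) multiplied by $\Lambda$.
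>
> **Step II.** Compute the conformal cutoff $\hat t$ and the floor $t_0=\Phi\big(\Phi^{-1}(1-\alpha)+KL/\Lambda\big)$.
>
> **Step III.** Return $R(x)=\{y:F(s(x,y)\mid x,D)\le\max(\hat t,t_0)\}$.

#### 2.2.1 Special Cases

**Gaussian processes.** A function with finite $\nu$-Hölder norm is $\nu$-smooth with constant $M$. A Matérn prior with parameter $\nu$ therefore has smoothness at least $\nu$. A squared exponential prior has infinite smoothness. Hyperpriors on the amplitude and length scale change neither statement.

**Trees and networks.** Suppose $f$ is polynomial on each of finitely many polyhedra. Then $f$ is $\nu$-smooth for every $\nu$, with $M(z)$ proportional to the $(-\nu)$-th power of the distance from $z$ to their boundaries. Hence BART with finitely many finite trees has infinite smoothness, as does any prior on finite ReLU networks.

## 3 Theory

All proofs are in Appendix A.

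**Theorem 1.** *Let $d\ge1$ and $\beta>0$.*

1. *The supremum of the smoothness of all $\beta$-honest priors is $\nu^*(\beta,d)$.*
2. *The supremum of the accuracy orders of all $\beta$-honest centered Gaussian priors is also $\nu^*(\beta,d)$.*

*Both suprema are attained when $\beta\le(d+1)/2$. In particular, for $d\ge2$, a $\beta$-honest Gaussian prior of accuracy order $\beta$ exists if and only if $\beta\le1$.*

For example, a Matérn-$5/2$ prior in ten dimensions is not honest even against errors with six bounded derivatives. Squared exponential, BART and finite ReLU network priors are not $\beta$-honest for any $\beta$.

The next theorem describes the failure.

**Theorem 2.** *Suppose the draws of $\Pi$ are $\nu$-smooth with probability $p>0$.*

*(a) If $\nu>\beta$, then $\Pi$ is not $\beta$-honest.*

*(b) Let $d\ge2$ and $\nu>\max\{1,\beta-(d-1)/2\}$. There is a random function $\varphi:[0,1)^{d-1}\to[1/4,3/4]$, with $\|\varphi\|_\beta$ bounded by a constant and a law depending only on $(d,\beta,\nu)$, that has the following property. Let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1)^{d-1}$, and set*

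$$x_i=(U_i,\varphi(U_i)),\qquad x=(U,\varphi(U)+r),\qquad \tau=r^2,\qquad g(u,t)=\delta\,(t-\varphi(u)).$$

*Then, for every $\delta>0$,*

$$\liminf_{r\to0}\ \liminf_{n\to\infty}\ \mathbb E\int_0^1\big(t-C_t(g)\big)\,dt\ \ge\ \frac{p^2}{2}.\tag{4}$$

*Hence $\Pi$ is not $\beta$-honest.*

*(c) In (b), suppose that $p=1$, that the truth is $f_0+g$ with $f_0\sim\Pi$, and that the calibration features have the same law as the $x_i$. Then, uniformly in $n_2$, the EPICSCORE set satisfies*

$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \mathbb P\big(Y\in R(x)\big)=0 .$$

The same random surface defeats all these priors, and the test point lies arbitrarily close to the data. The noise is taken small because an epistemic error affects a prediction set only when it is comparable to the noise.

We next show that the threshold can be reached. For a centered Gaussian prior, the posterior mean at $x$ is $\sum_iw_iS_i$, with weights that do not depend on the scores.

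**Theorem 3.** *Consider the tree prior (3) in either of two cases:*

*(a) $\beta\le1$, $\nu=\beta$ and $b\ge2$;*

*(b) $\beta>1$, $\nu$ is a non-integer with $0<\nu<\beta-(d-1)/2$, and $b$ exceeds a constant $b_0(d,\beta,\nu)$.*

*There is $K=K(d,\beta,\nu,b)$ such that, for every design, $\tau$, $x$ and $g$,*

$$\Big|g(x)-\sum_iw_i\,g(x_i)\Big|\le K\,\|g\|_\beta\,\sigma(x).\tag{5}$$

*The prior is $\beta$-honest and has accuracy order $\nu$.*

In case (a) we have $\kappa_Q=1$. Hence $\sigma^2(x)\le C\min_{Q\ni x}(\ell_Q^{2\beta}+\tau^2/n_Q)$, so one fixed prior adapts to the amount of data around each point.

**Corollary 1.** *Algorithm 1 has marginal coverage at least $1-\alpha$ for all exchangeable data. If the scores follow (1) with $\|f\|_\beta\le L$, it also has coverage at least $1-\alpha$ at every $x\in\mathcal X$, conditionally on all observed features, for every sample size.*

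## 4 Final Remarks

A posterior predictive score can give coverage in sparse regions, but only if the prior is rough enough. We have found the critical roughness and given priors that reach or approach it.

The results concern exact posteriors under the likelihood (1), and priors chosen without looking at the design. Design-dependent priors fall outside Theorem 2. For non-Gaussian priors we bound the smoothness of the draws, which does not exclude fast posterior contraction at particular truths. Roughness is necessary for honesty, but we do not claim that every prior below the threshold is honest.

We leave open whether the suprema are attained when $\beta>(d+1)/2$. The constants in Theorem 3(b) have not been optimized, and we have not evaluated Algorithm 1 empirically.

## References

- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*.
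- Bogunovic, I. and Krause, A. (2021). Misspecified Gaussian process bandit optimization. *NeurIPS*.
- Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*.
- Cabezas, L. M. C., Santos, V. S., Ramos, T. R., and Izbicki, R. (2025). Epistemic uncertainty in conformal scores: a unified approach. *UAI*. arXiv:2502.06995.
- Chou, K. C., Willsky, A. S., and Benveniste, A. (1994). Multiscale recursive estimation, data fusion, and regularization. *IEEE Trans. Automatic Control*.
- Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.*
- Dellacherie, C., Martínez, S., and San Martín, J. (2014). *Inverse M-Matrices and Ultrametric Matrices*. Springer.
- Doob, J. L. (1949). Application of the theory of martingales. *Colloques Internationaux du CNRS*.
- Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.*
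- Izmailov, P., Nicholson, P., Lotfi, S., and Wilson, A. G. (2021). Dangers of Bayesian model averaging under covariate shift. *NeurIPS*.
- Kanagawa, M., Hennig, P., Sejdinovic, D., and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.
- Knapik, B. T., van der Vaart, A. W., and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.*
- Laplante, F. (2026). A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA*.
- Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*.
- Maran, D. and Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
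- Min, Y., Peng, L., and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
- Owhadi, H., Scovel, C., and Sullivan, T. (2015). Brittleness of Bayesian inference under finite information in a continuous world. *Electron. J. Statist.*
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Schölpple, M. and Steinwart, I. (2023). Which spaces can be embedded in reproducing kernel Hilbert spaces? Preprint.
- Sniekers, S. and van der Vaart, A. W. (2015). Credible sets in the fixed design model with Brownian motion prior. *J. Statist. Plann. Inference*.
- Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
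- Wang, W. (2021). On the inference of applying Gaussian process modeling to a deterministic function. *Electron. J. Statist.* arXiv:2002.01381.
- Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*
- Yang, Y., Bhattacharya, A., and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
- Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *Ann. Statist.*

## Appendix A: Proofs

Constants $C$ may change from line to line. They never depend on the design, the test point or $\tau$.

### A.1 Gaussian priors

For a centered Gaussian prior, write $\lambda g=g(x)-\sum_iw_ig(x_i)$. The posterior weights minimize $\operatorname{Var}(\lambda f_0)+\tau^2\sum_iw_i^2$, and the minimum is $\sigma^2=\sigma^2(x)$.

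Put $v(y)=\operatorname{Cov}(\lambda f_0,f_0(y))$. The first-order conditions and the identity $\operatorname{Var}(\lambda f_0)=\lambda v$ give

$$v(x_i)=\tau^2w_i,\qquad v(x)=\sigma^2.\tag{6}$$

Let $s^2=\sigma^2+\tau^2$, $s_0^2=\tau^2(1+\sum_iw_i^2)\le s^2$ and $z_t=\Phi^{-1}(t)$. The residual $S-\sum_iw_iS_i$ is $N(\lambda g,s^2)$ when the truth is $f_0+g$ with $f_0\sim\Pi$. It is $N(\lambda g,s_0^2)$ when the truth is $g$. Therefore

$$C_t(g)=\Phi\Big(z_t-\frac{\lambda g}{s}\Big),\qquad \operatorname{cov}_t(g)=\Phi\Big(\frac{z_ts-\lambda g}{s_0}\Big).\tag{7}$$

**Lemma 1.** *For a centered Gaussian prior the following are equivalent, with all bounds uniform in the design, $x$ and $\tau$.*

1. *The prior is $\beta$-honest.*
2. *For some $K$, $|\lambda g|\le K\|g\|_\beta\,s$ for all $g$.*
3. *For some $t$, $\inf_{\|g\|_\beta\le1}\operatorname{cov}_t(g)>0$.*

*Proof.* The first formula in (7) and linearity of $\lambda$ show that 1 and 2 are equivalent. Under 2, taking $z_t=K$ gives $\operatorname{cov}_t(g)\ge1/2$ on the unit ball. Under 3, there is $c>0$ with $\lambda g\le z_ts+cs_0\le(|z_t|+c)s$ on the unit ball. Applying this to $\pm g$ gives 2. ∎

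### A.2 Proof of Theorem 2

Let $\Omega_0$ be the event, of probability $p$, that $f_0$ is $\nu$-smooth. Let $S^\circ=f_0(x)+\tau\varepsilon$ be the unperturbed test score, and put $m=\lceil\nu\rceil$.

**Lemma 2.** *Let the design, $x$ and $g$ be random and independent of $f_0$ and the noise. Suppose $g$ vanishes on the design and $g(x)=\Delta>0$. Let $\hat S$ be any function of $D$ and this auxiliary randomness. Then*

$$\mathbb E\int_0^1\big(t-C_t(g)\big)\,dt\ \ge\ \tfrac12\,\mathbb P\big(|S^\circ-\hat S|\le\Delta/2\big)^2 .$$

*Proof.* The perturbation leaves $D$ unchanged and adds $\Delta$ to the test score. So the left side equals $\mathbb E F(S^\circ+\Delta\mid x,D)-1/2$.

Given $D$ and the auxiliary randomness, $S^\circ$ has the continuous distribution function $F(\cdot\mid x,D)$. Let $S'$ be a conditionally independent copy. The left side is then

$$\mathbb P(0<S'-S^\circ\le\Delta)=\tfrac12\,\mathbb P(|S'-S^\circ|\le\Delta).$$

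The last event holds when both copies are within $\Delta/2$ of $\hat S$. Conditional independence and Jensen's inequality finish the proof. ∎

**Part (a).** Take $x$ uniform on $[0,1/2)^d$. For small $r$, take the design $x_i=x+ire_1$, $1\le i\le m$, and $\tau=r^\nu$. Set $\hat S=-\sum_{i=1}^m(-1)^i\binom miS_i$. An $m$-th difference annihilates $P_x$, so $S^\circ-\hat S=O(r^\nu)$ almost surely on $\Omega_0$.

Let $\chi$ be smooth and supported in $(-1,1)^d$, with $\chi(0)=1$. The function $g=\delta r^\beta\chi((\cdot-x)/r)$ vanishes on the design and satisfies $\|g\|_\beta\le C\delta$ and $g(x)=\delta r^\beta$. Since $r^\nu=o(r^\beta)$, Lemma 2 gives an average deficit of at least $p^2/4$ for small $r$. This holds for every $\delta>0$, so $\Pi$ is not $\beta$-honest.

**The random surface.** Under the assumptions of (b), we can choose $\gamma$ and $\nu_1\in(0,\nu)$ with

$$\max\{\beta,\nu\}<\gamma<\nu_1+(d-1)/2 .$$

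Let $\psi\ge0$ be a nonzero, smooth, $\mathbb Z^{d-1}$-periodic function that vanishes near the boundary of the unit cube. Let $\bar\psi>0$ be its mean. For each $h\in\{2^{-1},2^{-2},\dots\}$, let $\xi_h$ equal an independent uniform sign on each dyadic cube of side $h$. Let $T$ be an independent uniform variable on $[3/8,5/8]$, and set

$$\varphi(u)=T+\sum_hh^\gamma\,\xi_h(u)\,\psi(u/h).$$

Scale $\psi$ so that $\sum_h h^\gamma\sup\psi\le1/8$. The term of scale $h$ has $\eta$-Hölder norm $O(h^{\gamma-\eta})$. Thus $\|\varphi\|_\eta$ is bounded by a constant for each $\eta<\gamma$, including $\eta=1,\nu,\beta$.

For a $\nu$-smooth $f$, write

$$z(u)=(u,\varphi(u)),\qquad y(u)=f(z(u)),\qquad a(u)=(\partial_dP_{z(u)})(z(u)).$$

Because of $T$, the point $z(U)$ has a density bounded by 4. Hence $a(U)$ is almost surely defined and is bounded, and $\mathbb E\,M(z(U))^q<\infty$ for $q<1/\nu$.

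The next lemma recovers the transverse slope $a$ from the values $y$ on the surface. Let $[\,\cdot\,]$ denote truncation to $[-h^{\nu_1},h^{\nu_1}]$, and define

$$D_h(u)=\sum_{i=0}^m(-1)^i\binom mi\,y(u+ihe_1).$$

**Lemma 3.** *Fix a $\nu$-smooth $f$ and a dyadic cube $B$ with closure in $(0,1)^{d-1}$. As $h\to0$,*

$$h^{-\gamma}\int_B\xi_h(u)\,[D_h(u)]\,du\ \longrightarrow\ \bar\psi\int_Ba(u)\,du$$

*in $L^1$ with respect to the law of $\varphi$.*

*Proof.* Constants here may depend on $f$. Write $\omega=h^\gamma$, $\xi=\xi_h(u)$, $z=z(u)$ and $M=M(z)$.

The map $u'\mapsto P_z(z(u'))$ has bounded $\nu$-Hölder norm, so its $m$-th difference with step $h$ is $O(h^\nu)$. Since $\varphi$ is Lipschitz, replacing $f$ by $P_z$ in $D_h(u)$ changes it by at most $CMh^\nu$. Hence

$$|D_h(u)|\le C(1+M)h^\nu.\tag{8}$$

Let $D_h'(u)$ be the value of $D_h(u)$ after flipping the sign of the cube of side $h$ that contains $u$. The points $u+ihe_1$ with $i\ge1$ lie in other cubes, so only the term $i=0$ changes:

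$$D_h-D_h'=f(z)-f\big(z-2\omega\xi\psi(u/h)e_d\big)=2\omega\xi\psi(u/h)\,a(u)+O(\omega^2+M\omega^\nu).\tag{9}$$

Decompose

$$\xi[D_h]=\tfrac12\xi\big([D_h]+[D_h']\big)+\tfrac12\xi\big([D_h]-[D_h']\big).$$

*The first term.* Its integral over $B$ is $\sum_I\xi_IH_I$, where $I$ runs over the dyadic cubes of side $h$ in $B$, $\xi_I$ is the sign of $I$, and $|H_I|\le h^{d-1+\nu_1}$. Condition on $T$ and on the signs at all other scales. Then $H_I$ depends only on the signs of the cubes $I+ihe_1$, $1\le i\le m$.

Take $I\ne I'$, labelled so that the first coordinate of $I$ is no larger than that of $I'$. Then $\xi_I$ is independent of $H_I\xi_{I'}H_{I'}$, so the summands are orthogonal. The $L^2$ norm of their sum is at most $h^{\nu_1+(d-1)/2}=o(\omega)$.

*The second term.* Put $G_h=\xi([D_h]-[D_h'])/(2\omega)$. Wherever $M<\infty$, (8) and (9) show that truncation is inactive for small $h$. Since $\nu>1$, (9) then gives $G_h-\psi(u/h)a(u)\to0$. Truncation is bounded and 1-Lipschitz, so also

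$$|G_h|\le C+C\,\omega^{-1}\min\{h^{\nu_1},M\omega^\nu\}.$$

For $q<1/\nu$, the last term has expectation over $(\varphi,u)$ at most

$$C\,h^{\nu_1(1-q)+\gamma(\nu q-1)}\,\mathbb EM^q .$$

As $q\uparrow1/\nu$, the exponent tends to $\nu_1(1-1/\nu)>0$. Fix $q$ for which it is positive. Bounded convergence now gives $\mathbb E\int_B|G_h-\psi(u/h)a(u)|\,du\to0$.

Finally, $\int_B\psi(u/h)a(u)\,du\to\bar\psi\int_Ba$ boundedly, by the Riemann–Lebesgue lemma. ∎

**Part (b).** Fix $r<1/4$ and generate an infinite sample from $f_0$. Call a random variable *identified* if it agrees, almost surely on $\Omega_0$, with a measurable function of $\varphi$, $U$ and this sample. Limits in probability on $\Omega_0$ of identified variables are identified, as one sees by passing to a subsequence.

By the strong law of large numbers, the integral of $y$ over each dyadic cube is identified. By Lebesgue differentiation these integrals determine $y$ almost everywhere. So $y(U)$ and the statistics of Lemma 3 are identified. By Lemma 3 and independence of $\varphi$ and $f_0$, so is each $\int_Ba$. A second differentiation identifies $a(U)$.

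A function of the infinite sample is a limit in probability of functions of its initial segments. Hence there are functions $\hat S_n$ of $\varphi$, $U$ and the first $n$ observations such that

$$\hat S_n\to y(U)+r\,a(U)\quad\text{in probability on }\Omega_0 .$$

On the other hand, almost surely on $\Omega_0$,

$$|S^\circ-y(U)-r\,a(U)|\le O(r^2)+M(z(U))\,r^\nu+r^2|\varepsilon|=o(r).$$

It follows that

$$\liminf_{r\to0}\ \liminf_{n\to\infty}\ \mathbb P\big(|S^\circ-\hat S_n|\le\delta r/2\big)\ge p .$$

The function $g$ vanishes on the design and $g(x)=\delta r$, so Lemma 2 gives (4). Since $\|g\|_\beta\le C\delta$ and $\delta$ is arbitrary, $\Pi$ is not $\beta$-honest.

**Part (c).** For $p=1$, (4) says that $\int_0^1\mathbb EC_t(g)\,dt\to0$. By monotonicity in $t$, we have $\mathbb EC_t(g)\to0$ for every $t<1$.

The perturbation vanishes at the calibration points, so each transformed calibration score is marginally uniform. The event $\hat t>t$ requires at least $\lfloor\alpha(n_2+1)\rfloor\ge\alpha n_2/2$ of these scores to exceed $t$. By Markov's inequality it has probability at most $2(1-t)/\alpha$. Therefore

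$$\mathbb P(Y\in R(x))\le\mathbb EC_t(g)+2(1-t)/\alpha .$$

Take the limits in $n$ and $r$, and then let $t\uparrow1$. ∎

### A.3 Proof of Theorem 3

We use two published facts about a nonzero polynomial $P$ of degree at most $k\ge1$ on the unit cube. Both constants depend only on $d$ and $k$.

- The set $\{|P|\le\theta\sup|P|\}$ has volume at most $C\theta^{1/k}$ (Brudnyi and Ganzburg, 1973).
- The points of the cube within distance $\theta$ of the real zero set of $P$ have volume at most $C\theta$ (Wongkew, 1993).

**Lemma 4.** *Let $k\ge1$, and let $P\neq0$ have degree at most $k$. At most $Cb^{d-1}$ children of a cube $Q$ contain a point where $|P|\le C_0b^{-k}\sup_Q|P|$. The constant $C$ depends only on $d$, $k$ and $C_0$.*

*Proof.* Rescale so that $Q$ is the unit cube and $\sup_Q|P|=1$. Put $\theta=C_0b^{-k}$. By the first fact, the children contained in $\{|P|\le\theta\}$ have total volume at most $C/b$.

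Any other child being counted also contains a point where $|P|>\theta$. It therefore meets the zero set of $P^2-\theta^2$, which in that case is a nonzero polynomial. By the second fact, these children also have total volume at most $C/b$. ∎

**Step 1: an energy identity.** Write $\lambda_Q(P)=\lambda(P\mathbf 1_Q)$. Let $\rho_Q$ represent this functional on the polynomials of degree at most $k$, in the inner product of $|\cdot|_Q$. Define

$$v_Q=\ell_Q^{2\nu}\rho_Q,\qquad c_Q=\ell_Q^\nu|\rho_Q|_Q,\qquad E_Q^2=\sum_{R\subseteq Q}c_R^2+\tau^2\sum_{x_i\in Q}w_i^2 .$$

By (3), we have $v=\sum_Qv_Q\mathbf 1_Q$ and $E_{\mathcal X}=\sigma$. Also $E_Q^2=c_Q^2+\sum_RE_R^2$, where $R$ runs over the children of $Q$, and

$$|v_Q|_Q=\ell_Q^\nu c_Q,\qquad\lambda_Q(v_Q)=c_Q^2,\qquad|\lambda_Q(P)|\le\ell_Q^{-\nu}c_Q|P|_Q .\tag{10}$$

We use repeatedly that $|P|_Q\le\sup_Q|P|\le C|P|_Q$, with $C$ depending only on $d$ and $k$.

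Let $V_Q=\sum_{Q'\supseteq Q}v_{Q'}$, a polynomial of degree at most $k$. On a child $R$ of $Q$,

$$v=V_Q+\sum_{R'\subseteq R}v_{R'}\mathbf 1_{R'}.\tag{11}$$

If $x\notin R$, then (6) gives $\lambda(v\mathbf 1_R)=-\tau^2\sum_{x_i\in R}w_i^2$. Combining this with (10) and (11),

$$-\lambda_R(V_Q)=E_R^2\qquad\text{for every child }R\not\ni x\text{ of }Q.\tag{12}$$

**Step 2: expansion of the bias.** Let $T_Q$ be the Taylor polynomial of $g$ of degree $k$ at the center of $Q$. Write $R^+$ for the parent of $R$. Then

$$g=T_{\mathcal X}+\sum_{R\ne\mathcal X}(T_R-T_{R^+})\mathbf 1_R,\qquad |T_R-T_{R^+}|_R\le C\|g\|_\beta(b\ell_R)^\beta .$$

Put $\eta=\beta-\nu$. By (10), $|\lambda g|\le Cb^\beta\|g\|_\beta\sum_Q\ell_Q^\eta c_Q$. To prove (5), it suffices to show that

$$\sum_Q\ell_Q^\eta c_Q\le C(d,\beta,\nu,b)\,\sigma.\tag{13}$$

**Step 3: proof of (13) in case (a).** Here $k=0$, $\eta=0$ and $c_Q=\ell_Q^\beta|\lambda\mathbf 1_Q|$. Put $W_R=\sum_{x_i\in R}w_i$. Identity (12) becomes $V_QW_R=E_R^2$. Since $E_R=0$ forces $W_R=0$, each such $W_R$ is zero or has the sign of $V_Q$.

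Let $Q_j$ be the cube of level $j$ that contains $x$, and put $\mu_j=1-W_{Q_j}$. Then

$$V_{Q_j}=\sum_{i\le j}b^{-2i\beta}\mu_i,\qquad\sigma^2=v(x)=\sum_jb^{-2j\beta}\mu_j .$$

The difference $\mu_{j+1}-\mu_j$ is the sum of $W_R$ over the children of $Q_j$ that miss $x$. It is therefore zero or has the sign of $V_{Q_j}$.

If $\mu_0<0$, induction would make every $\mu_j$ negative, contradicting $\sigma^2\ge0$. Thus $0\le\mu_0\le\mu_1\le\cdots$. For large $j$, the only design points in $Q_j$ equal $x$, and their weights are nonnegative by (6). Hence

$$0\le\mu_j\le\min\{1,\sigma^2b^{2j\beta}\}.$$

The children of $Q_j$ that miss $x$ have $W_R\ge0$. The children of any cube that misses $x$ have weights of a common sign, which sum to the weight of that cube. By induction, $W_R\ge0$ for every $R\not\ni x$. The sum of $|\lambda\mathbf 1_Q|$ over level $j$ is therefore $\mu_j+(\mu_j-\mu_0)\le2\mu_j$. Consequently

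$$\sum_Qc_Q\le2\sum_j\min\{b^{-j\beta},\sigma^2b^{j\beta}\}\le\frac{4\sigma}{1-b^{-\beta}} .$$

**Step 4: proof of (13) in case (b).** In this step, $C$, $C_0$ and $C_1$ do not depend on $b$. Call a cube $R$ *heavy* if $n_R\ell_R^{2\nu}\ge\tau^2$, and *light* otherwise. Put $A_Q=\sum_{R\subseteq Q}\ell_R^\eta c_R$.

*Light cubes.* Let $R\not\ni x$ be light. By Cauchy–Schwarz,

$$\sum_{x_i\in R}|w_i|\le\sqrt{n_R}\,E_R/\tau\le\ell_R^{-\nu}E_R .$$

For $R'\subseteq R$ we have $c_{R'}\le C\ell_{R'}^\nu\sum_{x_i\in R'}|w_i|$. Summing level by level gives

$$A_R\le C_1\ell_R^\eta E_R.\tag{14}$$

*Heavy cubes.* Let $Q\not\ni x$, and let $R$ be a heavy child of $Q$. Some $x_i\in R$ has $\tau|w_i|\le E_R/\sqrt{n_R}$, so $|v(x_i)|=\tau^2|w_i|\le\ell_R^\nu E_R$. By (10), the sum in (11) is at most $C\ell_R^\nu E_R$ in absolute value at $x_i$. Therefore

$$|V_Q(x_i)|\le C_0\,\ell_R^\nu E_R.\tag{15}$$

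Put $N=\sup_Q|V_Q|$. Summing (12) over all children of $Q$ and using (10),

$$\sum_RE_R^2=-\lambda_Q(V_Q)\le\ell_Q^{-\nu}c_QN.\tag{16}$$

If $N=0$, all these $E_R$ vanish. Otherwise divide the heavy children into two classes.

- Those with $\ell_R^\nu E_R\le b^{-k}N$ number at most $Cb^{d-1}$, by (15) and Lemma 4. By Cauchy–Schwarz, their $E_R$ sum to at most $Cb^{(d-1)/2}E_Q$.
- The others satisfy $E_R\le b^k\ell_R^\nu E_R^2/N$. By (16), their $E_R$ sum to at most $b^{k-\nu}c_Q$.

Since $\eta>(d-1)/2$ and $k<\beta$, every sufficiently large $b$ gives

$$b^{-\eta}\sum_{R\text{ heavy}}E_R\le\big(Cb^{(d-1)/2-\eta}+b^{k-\beta}\big)E_Q\le\tfrac12E_Q.\tag{17}$$

*Induction.* Let $K_1=2(1+C_1b^{d/2})$. We claim that $A_Q\le K_1\ell_Q^\eta E_Q$ for every $Q\not\ni x$. All cubes below some level are light, and (14) proves the claim for them. If it holds for the children of $Q$, then (14), (17) and Cauchy–Schwarz over the light children give

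$$A_Q\le\ell_Q^\eta\Big(c_Q+\frac{K_1}2E_Q+C_1b^{d/2}E_Q\Big)\le K_1\ell_Q^\eta E_Q .$$

Every cube either contains $x$, or lies in a cube that misses $x$ and whose parent contains $x$. Since every $E_Q\le\sigma$,

$$\sum_Q\ell_Q^\eta c_Q\le(1+b^dK_1)\,\sigma\sum_{j\ge0}b^{-j\eta}.$$

This proves (13), and hence (5). Honesty follows from Lemma 1.

**Step 5: accuracy.** Fix $Q\ni x$ with $\kappa_Q>0$. Let $w'$ be the weights that predict at $x$ by least squares, using polynomials of degree less than $\nu$ and the design points in $Q$. They reproduce these polynomials and satisfy

$$\sum_i(w_i')^2\le\frac{C}{n_Q\kappa_Q},\qquad\Big(1+\sum_i|w_i'|\Big)^2\le \frac C{\kappa_Q}.$$

Let $\lambda'$ be the corresponding error functional. By minimality, $\sigma^2\le\operatorname{Var}(\lambda'f_0)+\tau^2\sum_i(w_i')^2$.

The cubes contained in $Q$ contribute at most $C\ell_Q^{2\nu}/\kappa_Q$ to the variance. In case (a), the ancestors of $Q$ contribute nothing, since $\lambda'$ annihilates constants.

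In case (b), let $Q'$ be an ancestor of $Q$. A polynomial of degree at most $k$ with $|P|_{Q'}=1$ differs on $Q$ from one of degree less than $\nu$ by at most $C(\ell_Q/\ell_{Q'})^{\lceil\nu\rceil}$. So $Q'$ contributes at most

$$C\kappa_Q^{-1}\,\ell_{Q'}^{2\nu}\,(\ell_Q/\ell_{Q'})^{2\lceil\nu\rceil}.$$

Because $\nu<\lceil\nu\rceil$, these terms sum to at most $C\ell_Q^{2\nu}/\kappa_Q$. This proves (2). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Lemma 5.** *For $j\ge0$, let $H_j$ be a centered Gaussian function that is a polynomial on each cube of level $j$, with degree bounded uniformly in $j$. Suppose $\sup_y\operatorname{Var}H_j(y)\le Cb^{-2j\nu}$. Then $\sum_jH_j$ is almost surely $\nu'$-smooth for every $0<\nu'<\nu$.*

*Proof.* Let $m_j=\sup|H_j|$. It is bounded by a constant times the largest absolute value of $H_j$ at $O(b^{jd})$ fixed points. Gaussian tail bounds and the Borel–Cantelli lemma give $m_j=O((j+1)b^{-j\nu})$ almost surely.

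Inside a cube of level $j$, the derivatives of $H_j$ of order $i$ are at most $Cm_jb^{ji}$. Let $P_{j,z}$ be the Taylor polynomial of $H_j$ at $z$ of degree $\lceil\nu'\rceil-1$. Then $P_z=\sum_jP_{j,z}$ converges and has uniformly bounded coefficients.

Let $\theta_j(z)$ be $b^j$ times the distance from $z$ to the boundary of its cube of level $j$, and put $t=b^j|y-z|$. If $t<\theta_j(z)$, Taylor's theorem bounds $|H_j(y)-P_{j,z}(y)|$ by $Cm_jt^{\nu'}$. Otherwise this difference is at most

$$Cm_j\max\{1,t\}^{\nu'}\le Cm_j\big(t/\theta_j(z)\big)^{\nu'} .$$

We may therefore take $M(z)=C\sum_jm_jb^{j\nu'}\theta_j(z)^{-\nu'}$.

For $q<1/\nu'$, the integral $\int\theta_j^{-\nu'q}$ is finite and does not depend on $j$. The coefficients $m_jb^{j\nu'}$ decay geometrically. Hence $\int M^q<\infty$, by subadditivity if $q\le1$ and by Minkowski's inequality otherwise. ∎

**Proof of Theorem 1.**

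*Lower bounds.* By Theorem 3 and Lemma 5, each tree prior in Theorem 3 is honest, has accuracy order $\nu$, and has smoothness at least $\nu$.

- If $\beta\le1$, use case (a).
- If $1<\beta\le(d+1)/2$, use case (a) with exponent 1, noting that $\|g\|_1\le C\|g\|_\beta$.
- If $\beta>(d+1)/2$, use case (b) with $\nu\uparrow\beta-(d-1)/2$.

*Upper bound on smoothness.* If $\nu>\nu^*$, then either $\nu>\beta$, or $d\ge2$ and $\nu>\max\{1,\beta-(d-1)/2\}$. Theorem 2 applies in both cases.

*Upper bound on accuracy.* Let a centered Gaussian prior be $\beta$-honest with accuracy order $\nu$. We show that it has a modification of smoothness at least $\nu$. Honesty depends only on finite-dimensional distributions, so the previous bound then gives $\nu\le\nu^*$.

Put $k_0=\lceil\nu\rceil-1<\nu$. Fix nodes in $\mathcal X$ at which interpolation by polynomials of degree at most $k_0$ is uniquely solvable. Let $I_Q$ denote interpolation at their rescaled copy in $Q$. Regard $I_Qf_0$ as a polynomial on $\mathcal X$, and let $B_j$ be the largest value of $(\mathbb E\|I_Qf_0\|_\beta^2)^{1/2}$ over the cubes of level $j$.

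For $Q$ of level $j$, take its nodes as the design, with $\tau=\ell_Q^\nu$ and any $x\in Q$. Here $\kappa_Q$ is a positive constant, so (2) gives $s\le C\ell_Q^\nu$. Since $f_0-I_Qf_0$ vanishes at the nodes,

$$f_0(x)-I_Qf_0(x)=\lambda f_0-\lambda(I_Qf_0).$$

Lemma 1 therefore yields

$$\|f_0(x)-I_Qf_0(x)\|_{L^2(\Pi)}\le Cb^{-j\nu}(1+B_j).\tag{18}$$

For a child $R$ of $Q$, we have $I_Rf_0-I_Qf_0=I_R(f_0-I_Qf_0)$. The Lagrange polynomials of $R$ have Hölder norm $O(b^{jk_0})$ on $\mathcal X$. Applying (18) at the nodes of $R$ gives

$$1+B_{j+1}\le(1+B_j)\big(1+Cb^{-j(\nu-k_0)}\big).$$

Hence $\sup_jB_j<\infty$.

Let $H_0=I_{\mathcal X}f_0$, and let $H_j=I_Rf_0-I_{R^+}f_0$ on each cube $R$ of level $j\ge1$. By (18), these functions satisfy the hypothesis of Lemma 5, and $\sum_jH_j(x)=f_0(x)$ almost surely for each $x$. This is the required modification. ∎

**Proof of Corollary 1.** The set contains the split conformal set with cutoff $\hat t$, which has marginal coverage at least $1-\alpha$ (Lei et al., 2018).

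The prior multiplied by $\Lambda$, at noise level $\tau$, has the same weights as the original prior at noise level $\tau/\Lambda$. Its posterior standard deviation is $\Lambda$ times as large. Thus (5) gives $|\lambda f|\le(KL/\Lambda)\,s$. The set contains the one with cutoff $t_0$. By (7), and since $z_{1-\alpha}\ge0$ and $s\ge s_0$, its coverage at $x$ is at least

$$\Phi\Big(\frac{z_{t_0}s-\lambda f}{s_0}\Big)\ge\Phi\Big(z_{1-\alpha}\frac{s}{s_0}\Big)\ge1-\alpha .\qquad∎$$
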